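# MIXING OF LINEAR AND NONLINEAR AUTOREGRESSIONS WHOSE INNOVATIONS HAVE NO DENSITY

Claude

*Autonomous unpublished manuscript*

A contracting analytic location–scale autoregression of order $p$ that meets an explicit nonlinearity condition is shown to be geometrically absolutely regular, provided its innovation law is not concentrated on a set of Hausdorff dimension zero. For causal linear autoregressions of any order, with arbitrary nondegenerate innovations having a logarithmic moment, strong mixing is shown to be equivalent to Cramér's condition for some multistep prediction error of the state vector.

*AMS subject classifications.* Primary 62M10, 60G10; secondary 60J05, 28A80.

*Key words and phrases.* Nonlinear autoregression, α-mixing, absolute regularity, singular innovations, Cramér's condition, sum-product estimates.

## 1. Introduction

Let $\{Y_t\}$ follow the model

$$Y_t=g(X_{t-1})+s(X_{t-1})\varepsilon_t,\qquad X_t=(Y_t,\dots,Y_{t-p+1}),\tag{1.1}$$

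where the $\varepsilon_t$ are i.i.d. and each is independent of the past. Denote their law by $\nu$, their distribution function by $F_0$ and their characteristic function by $\varphi$. We ask when a stationary solution is mixing, without supposing that $\nu$ has a density.

Write $P^n(x,\cdot)$ for the transition laws of the Markov chain $\{X_t\}$ and $\mu$ for its stationary law. By the Markov property, the strong mixing coefficient of Rosenblatt (1956) and the coefficient of absolute regularity of $\{Y_t\}$ are

$$\alpha(n)=\sup_{S,S'}|P(X_0\in S,\ X_{n+p-1}\in S')-\mu(S)\mu(S')|,$$

$$\beta(n)=\int\|P^{n+p-1}(x,\cdot)-\mu\|_{TV}\,\mu(dx).$$

The process is strongly mixing if $\alpha(n)\to0$ and absolutely regular if $\beta(n)\to0$. One always has $\alpha(n)\le\beta(n)$.

Much of nonparametric inference for (1.1) rests on these properties. Robinson (1983) used strong mixing to derive the limit law of kernel estimators. Boente and Fraiman (1990) did so for robust kernel and nearest-neighbor estimators, in a location–scale model with a continuous symmetric $F_0$. Their argument for preferring α-mixing to stronger conditions is that it generally accommodates autoregressions of order $p$. This raises the question of which autoregressions it accommodates.

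For linear models, sufficient conditions were given by Gorodetskii (1977), Withers (1981), Pham and Tran (1985), Athreya and Pantula (1986) and Mokkadem (1988). For nonlinear ones, see Mokkadem (1990), Tjøstheim (1990), Meyn and Tweedie (1993) and Francq and Zakoïan (2006). These conditions assume an absolutely continuous component, either in the innovation or in a finite linear combination of innovations, or else they assume irreducibility outright. Some restriction is needed, since Andrews (1984) showed that a linear autoregression with Bernoulli innovations can fail to be strongly mixing. Such examples were one motive for the dependence measures of Doukhan and Louhichi (1999) and Wu (2005). We know of no published necessary and sufficient condition for strong mixing of a linear autoregression, nor of a general mixing theorem for nonlinear ones with singular continuous innovations.

We give a result of each kind. Theorem 1 shows that nonlinearity creates densities. If $g$ and $s$ are analytic and satisfy the nonlinearity condition H2 below, then any Hölder continuous $F_0$, however small its exponent, yields absolutely continuous transitions after finitely many steps. Under a contraction condition, a Hölder component of $F_0$ suffices for geometric absolute regularity. Theorem 2 treats linear models, where this smoothing can fail. It characterizes strong mixing for every order and every nondegenerate innovation law with a logarithmic moment, and gives a rate.

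The proof of Theorem 1 applies the Cauchy–Schwarz inequality repeatedly to the transition operator. This reduces the problem to iterated commutators, to which the sum-product estimate of Bourgain (2010) applies. For compact groups, commutators were used in a related way by Dolgopyat (2002), and sum-product estimates by Bourgain and Gamburd (2008). The proof of Theorem 2 convolves a measure of full dimension with one having Fourier decay, a device due to Shmerkin (2014). Full dimension is obtained by accumulating variance over scales, in the spirit of Hochman (2014), Varjú (2019) and Kittle and Kogler (2024).

Section 2 contains the statements and examples, and Section 3 the proofs.

## 2. Mixing properties

The assumptions are as follows.

**H1.** The functions $g$ and $s$ are real analytic on $\mathbb R^p$, and $s>0$.

**H2.** No complex number is a root of all the polynomials

$$\pi_y(z)=z^p-\sum_{i=1}^p\Big[\partial_ig(\mathbf y)+\frac{y-g(\mathbf y)}{s(\mathbf y)}\,\partial_is(\mathbf y)\Big]z^{p-i},\qquad y\in\mathbb R,$$

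where $\mathbf y=(y,\dots,y)$.

**H3.** There are $\kappa\in(0,1]$ and a nonzero measure $\nu_1\le\nu$ such that $\nu_1(I)\le C|I|^\kappa$ for all intervals $I$.

**H4.** For some $\gamma\in(0,1]$ we have $E|\varepsilon_0|^\gamma<\infty$ and

$$E|X_n^x-X_n^{x'}|^\gamma\le Ce^{-cn}|x-x'|^\gamma\quad\text{for all }x,x',n,$$

where $X^x$ and $X^{x'}$ start at $x$ and $x'$ and share their innovations.

**H5.** We have $s=1$ and $g(x)=\sum_ia_ix_i$, where $a_p\ne0$ and the roots of $z^p-\sum_ia_iz^{p-i}$ lie in $|z|<1$. The law $\nu$ is nondegenerate and $E\log^+|\varepsilon_0|<\infty$.

Here and below, $C$ and $c$ are positive constants whose values may change.

**THEOREM 1.** *Assume H1 to H3.*

*(a) If $F_0$ is Hölder continuous, there is $N$ such that $P^n(x,\cdot)$ is absolutely continuous for all $x$ and all $n\ge N$.*

*(b) Every stationary solution that is mixing in the sense of ergodic theory is absolutely regular.*

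*(c) If H4 also holds, there is a unique stationary law, and $\beta(n)\le Ce^{-cn}$.*

Under H5, write $X_t=AX_{t-1}+\varepsilon_t\mathbf u$, where $A$ is the companion matrix and $\mathbf u=(1,0,\dots,0)^\top$. The $n$-step prediction error $S_n=X_n-A^nX_0$ has characteristic function

$$\Phi_n(\xi)=\prod_{j=0}^{n-1}\varphi(\xi\cdot A^j\mathbf u).$$

A random vector satisfies *Cramér's condition* if the modulus of its characteristic function has upper limit less than 1 at infinity.

**THEOREM 2.** *Assume H5. The stationary solution is strongly mixing if and only if $S_n$ satisfies Cramér's condition for some $n$. In that case $X_0$ has a density and*

$$\alpha(n)\le C\{e^{-cn}+P(|Y_0|>e^{cn})\}.\tag{2.1}$$

*In particular, the rate is then geometric if $E|\varepsilon_0|^\gamma<\infty$ for some $\gamma>0$.*

**REMARK 2.1.** H2 says that the linearizations of the model at the various levels $y$ share no characteristic root. For $p=1$ and constant $s$, it means that $g$ is not affine. It also holds for every ARCH($p$) model, $g=0$ and $s^2(x)=b_0+\sum b_ix_i^2$ with $b_i\ge0$ and $b_0b_p>0$. Indeed, there $\pi_0(z)=z^p$, while $\pi_y(0)\ne0$ for $y\ne0$.

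H3 holds unless $\nu$ is concentrated on a set of Hausdorff dimension zero. H4 is a geometric moment contraction, as in Wu and Shao (2004). It holds, for example, if $E|\varepsilon_0|<\infty$ and $\sum_i(\sup|\partial_ig|+E|\varepsilon_0|\sup|\partial_is|)<1$.

**REMARK 2.2.** The vectors $\mathbf u,\dots,A^{p-1}\mathbf u$ form a basis, so Cramér's condition for $\varepsilon_0$ implies it for $S_p$. It therefore makes every model in H5 strongly mixing.

If the $a_i$ are rational, Cramér's condition for $\varepsilon_0$ is also necessary. For if $|\varphi(v_l)|\to1$ with $v_l\to\infty$, then $|\varphi(qv_l)|\to1$ for every integer $q$. Hence $|\Phi_n(qv_l\mathbf u)|\to1$ when $q$ is a common denominator of the entries of $A^j$, $j<n$.

Discrete innovations never give strong mixing under H5, because $\Phi_n$ is then almost periodic.

**REMARK 2.3.** Let $\nu$ be the Cantor law, for which $|\varphi(v)|=\prod_{j\ge1}|\cos(v/3^j)|$, and consider

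$$Y_t=\tfrac13Y_{t-1}+b\sin Y_{t-1}+\varepsilon_t,\qquad |b|<\tfrac23 .$$

If $b\neq0$, then $\beta(n)$ decays geometrically by Theorem 1. If $b=0$, then $\alpha(n)$ decays geometrically by Theorem 2, but $\beta(n)=1$ for all $n$. To see this, note that $|\Phi_n(2\pi3^l)|=|\varphi(2\pi)|^n>0$ for $l\ge n$. So $S_n$ is singular by the Jessen–Wintner law of pure types, whereas $\mu$ has a density.

For $p\ge2$, H2 cannot be replaced by the requirement that $g$ not be affine. Take $s=1$ and $g(x)=x_1/3+\psi(x_1)-\psi(x_2)/3$ with $\psi=0.1\sin$. Then $Y_t-\psi(Y_{t-1})$ is the linear process just described.

Nor is continuity of $F_0$ enough in Theorem 1(a). If the support of $\nu$ is compact with box dimension zero, so is that of $P^n(x,\cdot)$. We do not determine when a nonlinear model with zero-dimensional innovations is strongly mixing.

**REMARK 2.4.** Boente and Fraiman (1990) require $N\sum_{j>N}\alpha(j)\to0$. This holds under Theorem 1(c). It also follows from (2.1) when $E(\log^+|Y_0|)^2<\infty$. Their continuity and boundedness assumptions on densities are separate conditions, which we do not claim to verify.

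## 3. Proofs

Lemmas 1 to 4 lead to Theorem 1, and Lemmas 5 to 7 to Theorem 2.

The first lemma is due to Bourgain (2010, Theorem 7). See Bourgain and Dyatlov (2017, Proposition 3.2) for unequal laws, and Orponen, de Saxcé and Shmerkin (2023) for a version that gives the statement below as soon as $k\kappa>1$.

**LEMMA 1.** *For $\kappa\in(0,1]$ and every sufficiently large $k$, there are $C,\epsilon>0$, depending only on $\kappa$ and $k$, with the following property. If $Z_1,\dots,Z_k\in[-1,1]$ are independent and $P(Z_i\in I)\le4|I|^\kappa$ for all intervals $I$, then*

$$|E\exp(ivZ_1\cdots Z_k)|\le C|v|^{-\epsilon}.$$

A Hölder measure need not keep its Hölder bound when restricted to a small interval and rescaled. The next lemma provides pieces that do. Call a law $\rho$ on a half-open interval $I_0$ *$(M,\kappa)$-regular* if $\rho(I)\le M(|I|/|I_0|)^\kappa$ for every dyadic subinterval $I$ of $I_0$.

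**LEMMA 2.** *Let $\rho$ be $(M,\kappa)$-regular on $I_0$, and let $0<r\le1/(2M)$. Apart from a remainder of mass at most $r$, $\rho$ is a mixture of $(1,\kappa/2)$-regular laws on intervals $I$ with $r^{6/\kappa}\le|I|/|I_0|\le r$.*

**PROOF.** Take $|I_0|=1$. Suppose that the part $\rho'$ not yet removed has mass greater than $r$. Some dyadic interval with length in $(r/2,r]$ then has $\rho'$-mass greater than $r^2/2$.

Among dyadic intervals of length at most $r$, choose $I$ maximizing $\rho'(I)/|I|^{\kappa/2}$. The maximum exists because this ratio is at most $M|I|^{\kappa/2}$. The same bound gives $|I|^{\kappa/2}\ge r^2/(2M)\ge r^3$. By maximality, the normalized restriction of $\rho'$ to $I$ is $(1,\kappa/2)$-regular. Remove this restriction and repeat. Only finitely many intervals are eligible, so the procedure stops. □

Let $\mathcal H^a$ denote the $L^2$ Sobolev space of order $a$ on $\mathbb R^p$, and $G_*\rho$ the image of $\rho$ under a map $G$.

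**LEMMA 3.** *For each $\kappa\in(0,1]$ there are $k\ge2$ and $\delta>0$ with the following property. Let $G_e$, for $e$ near $e^0\in\mathbb R^m$, be a $C^\infty$ family of diffeomorphisms of $\mathbb R^p$ equal to the identity outside a fixed ball. Put*

$$V_t(z,e)=(\partial G_e/\partial e_t)(G_e^{-1}z),$$

*and let $D_t$ be differentiation in $e_t$ at fixed $z$. Suppose that the vectors*

$$D_{t_k}\cdots D_{t_2}V_{t_1},\qquad t_1,\dots,t_k\text{ distinct},\tag{3.1}$$

*span $\mathbb R^p$ at $(z^0,e^0)$. Then there are neighborhoods $O$ of $z^0$ and $O'$ of $e^0$ such that*

$$\rho\mapsto\chi\,E[(G_e)_*\rho]$$

*is bounded from $\mathcal H^a$ to $\mathcal H^{a+\delta}$ for all real $a$. Here $\chi\in C_c^\infty(O)$, $0\le\chi\le1$, and $e$ is any random vector in $O'$ whose coordinates are independent with $\kappa$-Hölder distribution functions.*

**PROOF.** Choose $k$ so large that Lemma 1 applies with exponent $\kappa/4$ and

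$$(1-\kappa/12)^k\le\kappa/(48k).\tag{3.2}$$

Suppose $\|f\|_2=1$ and $\hat f$ is supported in $\lambda\le|\xi|\le2\lambda$, with $\lambda$ large. Put $h=\chi f$. We shall prove that

$$\|E(h\circ G_e)\|_2\le C\lambda^{-4\delta}\tag{3.3}$$

for some $\delta=\delta(\kappa)>0$. By duality and summation over dyadic $\lambda$, the operator in the statement then maps $L^2$ to $\mathcal H^{2\delta}$. It is also bounded on $\mathcal H^{2a}$, and interpolation halfway between these two bounds gives the lemma.

By the spanning assumption and compactness, we can take $O$ and a box $O'$ so small that the sphere is covered by finitely many caps with the following property. On a neighborhood of each cap, one of the vectors (3.1), call it $W$, satisfies

$$|\xi\cdot W(z,e)|\ge c|\xi|\qquad(z\in O,\ e\in O').\tag{3.4}$$

Splitting $f$, we may assume that $\hat f$ is supported in the cone over one cap. Relabel so that $W=D_k\cdots D_2V_1$, and condition on $e_{k+1},\dots,e_m$.

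*Choice of scales.* Put $r=\lambda^{-\kappa/(12k)}$. Apply Lemma 2 to each of $e_1,\dots,e_k$, starting from intervals of length 1, and condition on the pieces. Their lengths $r_i$ lie in $[\lambda^{-1/(2k)},r]$. Set

$$\Lambda=\lambda r_1\cdots r_k,\qquad \Theta=\Lambda r^{1/4},$$

so that $1\le\Theta\le\lambda$.

Now go through $i=1,\dots,k$. As long as $\Theta>r^{-1/4}$, apply Lemma 2 once more to the law of $e_i$, with $\Theta^{-\kappa/12}$ in place of $r$. Condition on the new piece and update $r_i$, $\Lambda$ and $\Theta$. Such a step discards mass at most $r^{\kappa/48}$ and replaces $\Theta$ by a number in $[1,\Theta^{1-\kappa/12}]$. By (3.2), we end with $1\le\Theta\le r^{-1/4}$.

The discarded mass contributes $O(r^{\kappa/48})$ to (3.3). We may therefore assume that the $e_i$ are independent and $(1,\kappa/4)$-regular on intervals of lengths $r_i\le r$, with

$$r^{-1/4}\le\Lambda\le r^{-1/2}.\tag{3.5}$$

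*Commutators.* For a diffeomorphism $G$, the operator $U_Gh=|\det G'|^{1/2}\,h\circ G$ is unitary. The Jacobian of $G_e$ varies with $e$ by $O(r)$, so

$$\|E(h\circ G_e)\|_2\le C\|EU_{G_e}h\|_2+Cr.$$

Let $e_1',\dots,e_k'$ be independent copies of $e_1,\dots,e_k$. Define

$$\Gamma_0=G_e,\qquad\Gamma_j=\Gamma_{j-1}\circ\tilde\Gamma_{j-1}^{-1},$$

where $\tilde\Gamma_{j-1}$ is $\Gamma_{j-1}$ with $e_j$ replaced by $e_j'$. Let $b_j=\|EU_{\Gamma_j}h\|_2$. Writing $E_j$ for integration in $e_j$ alone, we have

$$b_{j-1}^2\le E\|E_jU_{\Gamma_{j-1}}h\|_2^2=\langle EU_{\Gamma_j}h,h\rangle\le b_j.$$

Hence $b_0^{2^k}\le b_k$.

We claim that

$$\Gamma_j(z)=z+\prod_{i\le j}(e_i-e_i')\,K_j(z;e,e_1',\dots,e_j'),\tag{3.6}$$

where $K_j$ is smooth and equals $D_j\cdots D_2V_1(z,e)$ when $e_i'=e_i$ for all $i\le j$. For $j=1$ this is Taylor's formula. For $j\ge2$, put $w=\tilde\Gamma_{j-1}^{-1}z$. Then $\Gamma_j(z)-z=\Gamma_{j-1}(w)-\tilde\Gamma_{j-1}(w)$, so $K_j$ is the divided difference of $K_{j-1}(w;\cdot)$ in $e_j$. Since $w=z$ on the diagonal, the claim follows.

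*The oscillatory integral.* Put $\tau=\Lambda/\lambda$ and $Z=\prod_i(e_i-e_i')/r_i$. Write $W(z)=W(z,e^*)$ for a fixed possible value $e^*$ of $e$. By (3.6),

$$\Gamma_k(z)=z+\tau ZW(z)+O(\tau r)$$

in the $C^1$ norm. The maps interpolating linearly between $\Gamma_k$ and $z+\tau ZW(z)$ are diffeomorphisms with Jacobian $1+O(\tau)$. Since $\|\nabla h\|_2\le C\lambda$, it follows that

$$b_k\le\|\chi(z)\,Ef(z+\tau ZW(z))\|_2+C(\tau+\Lambda r).$$

The function inside the norm is the image of $f$ under the pseudodifferential operator with symbol

$$\chi(z)\,\chi_0(\xi/\lambda)\,E\exp\{i\tau Z\,\xi\cdot W(z)\}.$$

Here $\chi_0(\cdot/\lambda)$ equals 1 on the support of $\hat f$, and $\chi_0$ is a fixed smooth function with compact support, away from 0, in the cone where (3.4) holds.

By Lemma 1 and (3.4), this symbol is $O(\Lambda^{-\epsilon})$. In the variables $\lambda^{1/2}z$ and $\lambda^{-1/2}\xi$, each of its derivatives of positive order is $O(\Lambda\lambda^{-1/2})$. This rescaling preserves the operator norm. The theorem of Calderón and Vaillancourt (1971) bounds that norm by a constant times the supremum of the symbol and of finitely many of its derivatives. Thus

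$$b_k\le C(\Lambda^{-\epsilon}+\Lambda\lambda^{-1/2}+\Lambda r),$$

and (3.5) gives (3.3). □

We now verify the spanning condition. A string $(y_{1-p},\dots,y_m)$ of real numbers determines states and innovations

$$x_t=(y_t,\dots,y_{t-p+1}),\qquad e_t=\frac{y_t-g(x_{t-1})}{s(x_{t-1})}.$$

Let $A_t=\partial x_t/\partial x_{t-1}$ at fixed $e_t$. This is the companion matrix with first row $(\nabla g+e_t\nabla s)(x_{t-1})$, and it is analytic in $y_{t-p},\dots,y_t$. On a constant string, its characteristic polynomial is $\pi_y$. In particular, H2 implies $\det A_t\not\equiv0$.

Put $M_{a,b}=A_b\cdots A_{a+1}$. The derivative of $x_m$ in $e_t$ at fixed $x_0$ is

$$V_t=s(x_{t-1})M_{t,m}\mathbf u.$$

Where all the $A_t$ are invertible, $(x_m,e_1,\dots,e_m)$ are local coordinates on the space of strings. We write $D_t=\partial/\partial e_t$ in these coordinates.

**LEMMA 4.** *Assume H1 and H2, and let $k\ge2$. There are $m$ and a nonzero analytic function $\Delta$ on $\mathbb R^{m+p}$ such that, wherever $\Delta\ne0$, all the $A_t$ are invertible and the vectors (3.1) span $\mathbb R^p$.*

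**PROOF.** Call $l$ *interior* to $(a,b]$ if $a<l\le b-p$. Then $y_l$ enters only matrices $A_t$ with $t\in(a,b]$. Let $R_{a,b}$ be the sum of the ranges of $\partial M_{a,b}/\partial y_l$ over interior $l$. When the $A_t$ are invertible,

$$R_{a',b'}\supset M_{b,b'}R_{a,b}\qquad(a'\le a<b\le b').\tag{3.7}$$

Let $d$ be the largest dimension of $R_{0,n}$ over all $n$ and all strings, and fix an $n$ at which it is attained. Then $\dim R_{0,n}=d$ outside the zero set of a nonzero analytic function. We show that $d=p$.

Suppose $d<p$. Consider sequences of period $N=n+p+1$, parametrized by $\mathbb R^N$. On a nonempty open set, all the $A_t$ are invertible and all the spaces $R_t=R_{t-n,t}$ have dimension $d$. By (3.7) and maximality,

$$R_{a,t}=R_t\quad(a\le t-n),\qquad A_{t+1}R_t=R_{t+1}.$$

Thus $M_{t-N,t}$ induces a map of $\mathbb R^p/R_t$, whose characteristic polynomial does not depend on $t$.

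Take $l=t-N+1$. The space $R_t$ does not involve the periodic coordinate $y_l$, and $\partial M_{t-N,t}/\partial y_l$ has range in $R_t$. The induced map therefore has zero derivative in $y_l$. As $t$ is arbitrary, its characteristic polynomial is locally constant.

Consequently some $\omega\in\mathbb C$ satisfies $\det(\omega I-M_{0,N})=0$ on an open set, and by analyticity on all of $\mathbb R^N$. Evaluating on constant sequences, we find that every $\pi_y$ vanishes at an $N$th root of $\omega$. One of these roots serves for uncountably many $y$, and hence for all $y$. This contradicts H2, so $d=p$.

Now let $m=p+(k-1)n$. Divide $(p,m]$ into blocks of length $n$, numbered $2,\dots,k$, with matrix products $M^{(2)},\dots,M^{(k)}$. Choose $\Delta$ so that, where $\Delta\ne0$, all the $A_t$ are invertible and $R_{a,b}=\mathbb R^p$ for each block $(a,b]$. For $1\le t\le p$ and $l_i$ interior to block $i$,

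$$\frac{\partial^{k-1}V_t}{\partial y_{l_k}\cdots\partial y_{l_2}}=\frac{\partial M^{(k)}}{\partial y_{l_k}}\cdots\frac{\partial M^{(2)}}{\partial y_{l_2}}\;s(x_{t-1})M_{t,p}\mathbf u.\tag{3.8}$$

The vectors $M_{t,p}\mathbf u$, $1\le t\le p$, form a triangular basis. Induction over the blocks shows that the vectors (3.8) span $\mathbb R^p$.

Finally, for interior $l$,

$$\frac{\partial}{\partial y_l}=\sum_{j=0}^p\frac{\partial e_{l+j}}{\partial y_l}D_{l+j}.$$

The indices $l+j$ lie in the block of $l$, and the coefficients involve no interior variable of another block. So each vector (3.8) is a linear combination of vectors (3.1). □

**PROOF OF THEOREM 1.** Take $k,\delta$ from Lemma 3 and $m,\Delta$ from Lemma 4. Let $\Psi_e(x)$ be the state reached from $x$ with innovations $e\in\mathbb R^m$.

Consider a string with $\Delta\ne0$, initial state $x^0$, innovations $e^0$ and final state $z^0$. Near $z^0$ define $G_e=\Psi_e\circ\Psi_{e^0}^{-1}$. Multiplying $G_e-\mathrm{id}$ by a cutoff gives, for $e$ near $e^0$, a family to which Lemma 3 applies. Take $\chi=1$ near $z^0$. Then, for a sufficiently small open box $O'\ni e^0$ and a cutoff $0\le\chi_1\le1$ of small support that equals 1 near $x^0$, the operator

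$$\mathcal T\rho=\int_{O'}(\Psi_e)_*(\chi_1\rho)\,\nu_1^{\otimes m}(de)$$

maps $\mathcal H^a$ boundedly to $\mathcal H^{a+\delta}$ for every $a$.

Fix an integer $J\ge2p/\delta$. Call a string with $Jm$ transitions *good* if $\Delta\ne0$ on each of its $J$ successive parts. For a good string, with initial state $x^0$ and innovations $e^0\in\mathbb R^{Jm}$, apply the $J$ corresponding operators in turn to the point mass at $x$. Point masses depend continuously on $x$ in $\mathcal H^{-p}$, and $\mathcal H^p$ embeds in the bounded continuous functions. The result is therefore a jointly continuous function $q(x,z)$. By construction, $q(x,z)\,dz$ is the image under $e\mapsto X^x_{Jm}$ of

$$w(x,e)\,\nu_1^{\otimes Jm}(de),\qquad 0\le w\le1,\quad w=1\text{ near }(x^0,e^0).\tag{3.9}$$

Next, start the recursion anywhere and draw $p+Jm$ innovations from the normalization of $\nu_1$. The resulting values form a good string almost surely. Indeed, each value has an atomless conditional law given the earlier ones. By induction on the number of coordinates, such a vector almost surely avoids the zero set of a nonzero analytic function.

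(a) Take $\nu_1=\nu$, start at $x$ and condition on $X_p$. Almost every vector of the next $Jm$ innovations gives a good string. By (3.9), it has a neighborhood on which the image of $\nu^{\otimes Jm}$ is absolutely continuous. Countably many of these neighborhoods cover almost everything. So the assertion holds for $N=p+Jm$, and then for $n\ge N$ by the Markov property.

(b) Let $\mu$ be a stationary law. Its support is preserved by transitions with innovations in the support of $\nu$. Hence there is a good string with $x^0\in\operatorname{supp}\mu$ and $e^0\in(\operatorname{supp}\nu_1)^{Jm}$. By (3.9), $q(x^0,\cdot)\not\equiv0$. Continuity gives open balls $O_1\ni x^0$ and $O_2$ such that

$$P^{Jm}(x,dz)\ge c\,1_{O_2}(z)\,dz\qquad(x\in O_1).\tag{3.10}$$

Since $\mu(O_1)>0$, both $\mu\otimes\mu$ and the law of $(X_0,X_{Jm})$ dominate a positive multiple of $\mu|_{O_1}\otimes1_{O_2}dz$. Thus $\beta(n)<1$ for some $n$. For a stationary sequence that is mixing in the sense of ergodic theory, this implies $\beta(n)\to0$ [Bradley (2005), Theorem 4.1].

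(c) Under H4, the backward iterates are Cauchy in $L^\gamma$. Their limit gives the unique stationary law $\mu$, which has a finite moment of order $\gamma$. Coupling $X^x$ with a stationary chain yields

$$E|X_n^x|^\gamma\le Ce^{-cn}|x|^\gamma+C_1,$$

with $C_1$ independent of $n$. It also yields $\liminf_n\inf_{x\in K}P^n(x,O_1)>0$ for every compact $K$.

Put $v(x)=|x|^\gamma$. By (3.10), for some large $n$ we have $P^nv\le v/2+C_1$, and the laws $P^n(x,\cdot)$ dominate a common nonzero measure on $\{v\le4C_1+1\}$. By Harris' theorem [Hairer and Mattingly (2011)], these two properties imply

$$\|P^{jn}(x,\cdot)-\mu\|_{TV}\le Ce^{-cj}(1+v(x)).$$

Integrating with respect to $\mu$ completes the proof. □

In the next three lemmas, $B$ is an invertible $p\times p$ matrix with $\|B\|\le1/2$, and $D=|\det B|$. The vectors $\zeta_j$ are i.i.d. and satisfy Cramér's condition. In particular their law is not discrete. We write $Q$ for the unit ball, and $U,U'$ for standard normal vectors independent of each other and of everything else.

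Put $T_k=\sum_{j=1}^kB^{-j}\zeta_{-j}$ and

$$d_\sigma(v)=\lim_{k\to\infty}\|\mathcal L(T_k+\sigma U+v)-\mathcal L(T_k+\sigma U)\|_{TV}.$$

The sequence is nonincreasing in $k$. Its limit is subadditive and Lipschitz in $v$, and nonincreasing in $\sigma$.

**LEMMA 5.** *The subspace $F=\{v: d_\sigma(tv)=0\text{ for all }t\in\mathbb R,\ \sigma>0\}$ is nonzero, and $BF=F$.*

**PROOF.** In law, $T_{k+1}$ is $B^{-1}T_k$ plus an independent vector. For small $\sigma'$, $\sigma U$ is likewise $\sigma'B^{-1}U$ plus an independent vector. Hence $d_\sigma(B^{-1}v)\le d_{\sigma'}(v)$. So $B^{-1}F\subset F$, and equality holds by dimension.

Fix $r>0$, and consider the $2^p$ grids of cubes of side $r$ with offsets in $\{0,r/2\}^p$. Two points at distance less than $r/2$ share a cube in one of these grids. For a given grid, let $m_j(x)$ be the conditional mean of $B^{-j}\zeta_0$ given that it lies in the cube containing $B^{-j}x$. We claim that, for at least one grid,

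$$\sum_{j\ge1}E|B^{-j}\zeta_0-m_j(\zeta_0)|^2=\infty.\tag{3.11}$$

Suppose not, and put $\eta=r/(8\|B^{-1}\|)$. Then $\zeta_0$ almost surely belongs to one of the sets

$$\Omega_J=\{x:|B^{-j}x-m_j(x)|<\eta\text{ for all }j\ge J\text{ and all the grids}\}.$$

Let $x\ne x'$ be points of $\Omega_J$ with $|B^{-J}(x-x')|<2\eta$. At the first $j>J$ for which $|B^{-j}(x-x')|\ge2\eta$, this distance is at most $r/4$. The two images then share a cube, which forces their distance to be less than $2\eta$. So no such pair exists, and every $\Omega_J$ is countable. This makes $\zeta_0$ discrete, a contradiction, and (3.11) follows.

Fix an integer $l\ge1$. Use a grid satisfying (3.11), and let $k=k(r)$ be the first index at which the partial sum reaches $pl^2$. Condition on the cubes containing the summands of $T_k$. The summands stay independent, and after centering they are bounded by $r\sqrt p$. The conditional covariance of $T_k$ is a sum of independent matrices, and its entries have variance $O(r^2)$. Along a sequence $r\to0$, it therefore converges in probability to a nonrandom matrix $\Gamma$ of trace $pl^2$.

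By Lindeberg's theorem, the centered conditional law of $T_k$ converges weakly, in probability, to $N(0,\Gamma)$. After adding $\sigma U$, the convergence holds in total variation. Convexity of that distance gives

$$d_\sigma(v)\le\|N(v,\Gamma+\sigma^2I)-N(0,\Gamma+\sigma^2I)\|_{TV}.$$

If $v_l$ is a unit eigenvector for the largest eigenvalue of $\Gamma$, then $d_\sigma(tv_l)\le|t|/l$ for all $t$ and $\sigma$. Any limit point of the $v_l$ is a unit vector in $F$. □

Let $h$ now denote differential entropy, and $I(\cdot\,;\cdot)$ mutual information.

**LEMMA 6.** *Suppose that $\zeta_0$ is bounded. Put $\Sigma=\sum_{j\ge0}B^j\zeta_j$ and $H(k)=h(\Sigma+B^kU)$. Then $H(k)/k\to0$.*

**PROOF.** Each $H(k)$ is finite, and $H(k)\le C$. We use induction on the dimension.

Let $\Pi$ be the orthogonal projection onto $F^\perp$. By Lemma 5, $\Pi B=\bar B\Pi$, where $\bar B$ is invertible on $F^\perp$ and $\|\bar B\|\le1/2$. If $F^\perp\neq\{0\}$, then $\Pi\zeta_0$ satisfies Cramér's condition there. So the corresponding entropy $\bar H(L)$ is $o(L)$ by the induction hypothesis. If $F^\perp=\{0\}$, which includes the case $p=1$, put $\bar H=0$.

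Fix $L$. Set $Z_k=T_k+\Sigma+B^LU'$ and $U_F=U-\Pi U$. Since $B^{-k}\Sigma$ has the law of $T_k+\Sigma$, and adding an independent vector cannot decrease entropy,

$$\begin{aligned}H(k)-H(k+L)&\le h(Z_k+U)-h(Z_k)\\&=I(U_F;Z_k+U_F)+I(\Pi U;Z_k+U).\end{aligned}\tag{3.12}$$

Consider the first term. For some $\sigma>0$, the vector $B^LU'$ has an independent $N(0,\sigma^2I)$ summand. So, for $v\in F$, the total variation distance between $Z_k+v$ and $Z_k$ tends to 0, while their $\chi^2$ divergence stays below $\exp(|v|^2/\sigma^2)$. Their Kullback–Leibler divergence therefore tends to 0. It is also at most $|v|^2/(2\sigma^2)$. Its average over $v=U_F$ bounds the first term, which tends to 0 by dominated convergence.

By the data processing inequality, the second term is at most

$$h(Z_0+U)-h(Z_0+U_F)\le C-h(\Pi Z_0)-h(U_F)\le C-\bar H(L),$$

with $C$ independent of $L$. Summing (3.12) along progressions of step $L$ gives

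$$\liminf_kH(k)/k\ge(\bar H(L)-C)/L.$$

Now let $L\to\infty$. □

**LEMMA 7.** *Let $\Sigma_n=\sum_{j=0}^{n-1}B^j\zeta_j$, where $\zeta_0$ need not be bounded. For every $\eta>0$ there are events $\Omega_n$, determined by $\zeta_0,\dots,\zeta_{n-1}$, such that*

$$P(\Omega_n^c)\le Ce^{-cn},\qquad\sup_xP(\Omega_n,\ \Sigma_n\in x+B^nQ)\le Ce^{\eta n}D^n.$$

**PROOF.** It is enough to obtain the bound with a fixed multiple of $\eta$ in place of $\eta$, for small $\eta$.

Suppose first that $\zeta_0$ is bounded, so that all $|\Sigma_n|\le R$ for some $R\ge1$. Put

$$a(x)=D^{-L}P(\Sigma_L\in x+2B^LQ).$$

Let $f_L$ be the density of $\Sigma+B^LU=\Sigma_L+B^L(\Sigma'+U)$, where $\Sigma'$ is a copy of $\Sigma$ independent of $\Sigma_L$. Then

$$f_L(\Sigma+B^LU)\ge a(\Sigma_L)\inf_{|w|\le2}f_0(\Sigma'+U+w).$$

Since $f_0(x)\ge c\exp(-|x|^2)$, Lemma 6 gives $E\log a(\Sigma_L)\le C-H(L)=o(L)$. Also $E[1/a(\Sigma_L)]\le C$, because $RQ$ is covered by $CD^{-L}$ translates of $B^LQ$. Hence $E\log^+a(\Sigma_L)=o(L)$.

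For large $L$, the set $S=\{a\le e^{\eta L}\}$ thus satisfies

$$P(\Sigma_L\in S)\ge1-\eta,\qquad\sup_xP(\Sigma_L\in S\cap(x+B^LQ))\le e^{\eta L}D^L.$$

For $n=Lm$, write $\Sigma_n=\sum_{i<m}B^{Li}\Sigma^{(i)}$ with i.i.d. copies $\Sigma^{(i)}$ of $\Sigma_L$. Let $\Omega_n$ be the event that at least $(1-2\eta)m$ of them lie in $S$. Hoeffding's inequality bounds $P(\Omega_n^c)$.

Given the earlier blocks, the event $\Sigma_n\in x+B^nQ$ forces $\Sigma^{(i)}$ into a specified translate of $(R+1)B^LQ$. It lies both there and in $S$ with probability at most $C_0e^{\eta L}D^L$, where $C_0\ge1$ does not depend on $L$. Summing over the possible sets of indices,

$$P(\Omega_n,\ \Sigma_n\in x+B^nQ)\le(2C_0)^me^{\eta n}D^{(1-2\eta)n}.$$

For $L$ large this has the required form. Other values of $n$ are handled by conditioning on the fewer than $L$ extra terms.

In the general case, choose $b>0$ so small that $\{0,\dots,n-1\}$ has at most $e^{\eta n}$ subsets of size at most $bn$. Choose $K$ so large that $P(|\zeta_0|>K)<b/2$ and that $\bar\zeta_j=\zeta_j1\{|\zeta_j|\le K\}$ still satisfies Cramér's condition. Take the event just constructed for the $\bar\zeta_j$, and require also that $\{j<n:|\zeta_j|>K\}$ have at most $bn$ elements. This costs an exponentially small probability. Given that set, the large values are independent of the $\bar\zeta_j$ and merely translate their sum. A union bound over the sets finishes the proof. □

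**PROOF OF THEOREM 2.** *Necessity.* Since $\nu$ is nondegenerate and $\mathbf u,\dots,A^{p-1}\mathbf u$ is a basis, there is $r>0$ such that $|\hat\mu(\xi)|<1$ for $0<|\xi|\le r$. Also $|\hat\mu(\xi)|\le|\hat\mu(A^\top\xi)|$. The $A^\top$-orbit of any $\xi$ with $|\xi|>r$ enters the compact shell $r/\|A^{-1}\|\le|\cdot|\le r$. Hence $\sup_{|\xi|>r}|\hat\mu(\xi)|=\theta_0<1$.

The covariance of $\exp(i\xi\cdot X_n)$ and $\exp(i\xi\cdot A^nX_0)$ equals

$$\Phi_n(\xi)\big(1-|\hat\mu((A^\top)^n\xi)|^2\big).$$

For $n\ge p$, its modulus is at most $16\alpha(n-p+1)$. If no $S_n$ satisfies Cramér's condition, it follows that $\alpha(n)\ge(1-\theta_0^2)/16$ for all $n$.

*Sufficiency.* Cramér's condition holds for $S_{n_0}$ for all large $n_0$. Choose $n_0$ so that also $B=A^{2n_0}$ has norm at most $1/2$. Observed every $2n_0$ steps, the chain has the form

$$\tilde X_{t+1}=B\tilde X_t+\zeta_t+\zeta_t',$$

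where $\zeta_t$ and $\zeta_t'$ are independent, with the laws of $S_{n_0}$ and $A^{n_0}S_{n_0}$. Both satisfy Cramér's condition.

Let $\lambda_n$ and $\lambda_n'$ be the laws of $\sum_{j<n}B^j\zeta_j$ and $\sum_{j<n}B^j\zeta_j'$. For a measure or an integrable function $w$, write $w_{(n)}$ for its image under $B^n$. Then

$$\mu=\lambda_n*\lambda_n'*\mu_{(n)}.\tag{3.13}$$

A characteristic function that has modulus 1 at some $\xi\ne0$ has modulus 1 at all integer multiples of $\xi$. So that of $\zeta_0'$ is bounded in modulus by some $\theta\in(0,1)$ on $|\xi|\ge1$. Consequently

$$|\hat\lambda_n'(\xi)|\le\theta^k\quad\text{if }n\ge k\text{ and }|(B^\top)^k\xi|\ge1.\tag{3.14}$$

Fix $\eta>0$ with $\theta^{1/2}e^{(p+1)\eta}<1$ and $e^\eta<\sqrt2$. Lemma 7 gives measures $\lambda_n^0\le\lambda_n$ such that

$$(\lambda_n-\lambda_n^0)(\mathbb R^p)\le Ce^{-cn},\qquad\sup_x\lambda_n^0(x+B^nQ)\le Ce^{\eta n}D^n.\tag{3.15}$$

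Let $\psi$ be a Schwartz function with $\hat\psi=1$ on $Q$.

We first show that $\mu$ has a density. Put $w_k=\psi_{(k+1)}-\psi_{(k)}$. By (3.15), the function $\lambda_k^0*w_k$ has supremum norm at most $Ce^{\eta k}$, and its $L^1$ norm is at most $C$. Its Fourier transform vanishes where $|(B^\top)^k\xi|\le1$. By (3.14) and Plancherel's identity,

$$\|\lambda_k'*\lambda_k^0*w_k\|_2\le C\theta^ke^{\eta k/2}.$$

In view of (3.13) and (3.15), $\mu*w_k$ is the sum of an $L^2$ function and an $L^1$ function, each of norm at most $Ce^{-ck}$. Since $\mu=\mu*\psi_{(k)}+\sum_{j\ge k}\mu*w_j$ in the sense of distributions, $\mu$ has a density $f$, and

$$\mu(S)\le C\{D^{-k}|S|+|S|^{1/2}+e^{-ck}\}$$

for every Borel set $S$ and every $k$. Choosing $D^{-k}$ of order $|S|^{-1/2}$ gives $\mu(S)\le C|S|^{c}$. Hence

$$\mu(f>M)\le CM^{-c}.\tag{3.16}$$

Now fix a Borel set $S$ and put $u=(1_S-\mu(S))f$. For every Borel set $S'$,

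$$|P(\tilde X_0\in S,\tilde X_n\in S')-\mu(S)\mu(S')|\le\|\lambda_n*\lambda_n'*u_{(n)}\|_1.\tag{3.17}$$

Let $M=e^{\eta n}$, $k=\lfloor n/2\rfloor$ and $v=u\,1\{f\le M,\ |x|\le M\}$. Write $r_n$ for any quantity bounded by $C\{e^{-cn}+\mu(|x|>M)\}$ uniformly in $S$.

By (3.16), $\|u-v\|_1=r_n$. Since $\int u=0$, also $|\int v|=r_n$, and so

$$\|v_{(n)}*\psi_{(k)}\|_1=\|v_{(n-k)}*\psi\|_1\le C\Big|\int v\Big|+C2^{-(n-k)}M=r_n.$$

Thus, up to an error $r_n$, the right side of (3.17) is the $L^1$ norm of

$$w=\lambda_n'*\lambda_n^0*(v_{(n)}-v_{(n)}*\psi_{(k)}).$$

The function $v_{(n)}$ is bounded by $MD^{-n}$, and its support is covered by $CM^p$ translates of $B^nQ$. By (3.15), $\lambda_n^0*v_{(n)}$ is bounded by $CM^{p+1}e^{\eta n}$, and its $L^1$ norm is at most 1. Applying (3.14),

$$\|w\|_2\le C\theta^ke^{(p+2)\eta n/2}.$$

By the Cauchy–Schwarz inequality and the choice of $\eta$,

$$\int_{|x|\le2M}|w|\le C\theta^{n/2}e^{(p+1)\eta n}\le Ce^{-cn}.$$

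Finally, $|v|\le f$ and (3.13) give $|w|\le f+f*|\psi_{(k)}|$. The integral of $|w|$ over $|x|>2M$ is therefore at most $C\mu(|x|>M)+C/M$.

So the right side of (3.17) is $r_n$. Since the mixing coefficients are nonincreasing and $\mu(|x|>M)\le pP(|Y_0|>M/\sqrt p)$, we obtain (2.1). If $E|\varepsilon_0|^\gamma<\infty$, then $E|Y_0|^\gamma<\infty$, and Markov's inequality gives the geometric rate. □
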